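# Graph-Free Rank Bounds for Laplacian Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian Optimal Transport (LapOT) penalizes a coupling for varying along two similarity graphs. Its solutions are expected to have low rank, and the existing explanation is an eigengap in the graphs. We ask how much rank LapOT needs when the graphs are arbitrary. For uniform marginals and the profile costs used in shape matching, we prove that the worst-case nonnegative rank needed for accuracy $\varepsilon$ is $\exp(\varepsilon^{-\Theta(1)})$. The upper bound is independent of the graphs, the regularization weights, the dimension, and the number of points. With entropic regularization, the optimal coupling itself is close to a block-constant matrix whose number of blocks does not depend on the graphs. The proof shows that the optimality conditions pass Rademacher complexity from the cost to the coupling, one density scale at a time. The lower bound already holds for a cost with two labels on each side. For that cost, rank two is optimal when either Laplacian is removed, whereas the two Laplacians together can force exponential rank.

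## 1 Introduction

A coupling between two point clouds is easier to store and to interpret when it has low nonnegative rank, since it then moves mass between a few soft regions [9, 14]. Samberg, Hur, Khoo, and Sharon [12] proposed LapOT to obtain such couplings from a convex program. They rely on low rank twice. Their low-rank extension searches only over couplings of a prescribed nonnegative rank, and their Refined Simultaneous Clustering (RSC) groups the rows and columns of the optimal coupling into a few blocks.

Their guarantees are spectral. Theorem 1 of [12] treats graphs with several connected components. Proposition 2 of [12] bounds the distance to the span of the first $\ell$ eigenvectors in terms of the $(\ell+1)$-th eigenvalue. This bound need not improve as $\ell$ grows, and the projected matrix need not be a coupling. It is therefore unclear whether a rank constraint is safe for general graphs. The usual argument for optimal transport does not settle this, because averaging over blocks adapted to the cost creates jumps that the Laplacians penalize.

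We show that a rank depending only on the cost and the accuracy always suffices when the marginals are uniform. We also show that this rank must be exponential in a power of the inverse accuracy, even for the simplest nontrivial cost. Thus, a regularizer introduced to lower the rank can raise it exponentially, and a single exponential is the worst that can happen. The powers in our two bounds differ, and we do not determine the optimal one.

Section 2 reviews earlier work and sets up the tools. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 specializes them to the costs used in matching.

**Notation.** Let $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $(f\oplus g)_{ij}=f_i+g_j$. The set of couplings of $a$ and $b$ is $\Pi_{a,b}$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $H(\pi)=-\sum_{i,j}\pi_{ij}(\log\pi_{ij}-1)$. The nonnegative rank $\mathrm{rk}_+(v)$ is the least number of nonnegative rank-one matrices that sum to $v$. It is at most the number of distinct rows of $v$.

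We regard $v\in\mathbb R^{n\times m}$ as a function on $[n]\times[m]$, so products and inequalities of such functions are entrywise. We write $\mathbb Ev$ for the average entry and $\|v\|_p=(\mathbb E|v|^p)^{1/p}$. The matrices $v^X$ and $v^Y$ are obtained by replacing each entry with its row mean and its column mean, respectively. Constants in $O(\cdot)$ and $\asymp$ are absolute.

## 2 Laplacian Optimal Transport at Low Rank

Let $L_X,L_Y$ be the unnormalized Laplacians of weighted graphs on $[n]$ and $[m]$. LapOT [12] minimizes
$$F(\pi)=\langle\pi,C\rangle+\lambda_x\langle\pi,L_X\pi\rangle+\lambda_y\langle\pi,\pi L_Y\rangle-\lambda H(\pi)$$
over $\Pi_{a,b}$. Related penalties appear in [7, 8]. A coupling is *$\varepsilon$-optimal* if $F(\pi)\le\min F+\varepsilon$.

Throughout, $a$ and $b$ are uniform. On connected graphs, this is the marginal assumption of Theorem 1 of [12], and Remark 2 shows that it cannot be dropped. After shifting and rescaling $F$, we take $C\in[0,1]^{n\times m}$ and $\lambda\in[0,1]$. The graphs and the weights $\lambda_x,\lambda_y\ge0$ are unrestricted.

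### 2.1 Preliminaries: Low-Rank Couplings, Sylvester Equations, and Rademacher Complexity

**Low-Rank Couplings.** Without Laplacians, Scetbon and Cuturi [13] bound the price of a rank constraint through covering numbers. For Lipschitz costs on bounded sets in fixed dimension, a rank polynomial in $1/\varepsilon$ suffices. Schmidt, Halmos, and Raphael [15] reduce the rank-constrained problem to clustering within a constant factor. Both results concern a linear objective.

**Sylvester Equations.** If $\lambda=0$ and the optimal coupling is strictly positive, it solves a Sylvester equation with right-hand side $f\oplus g-C$. When $C$ has bounded rank, such solutions have numerical rank logarithmic in the accuracy and in the condition number [4]. See [10] for more general linear equations. These arguments do not apply once the entropy is present or the constraint $\pi\ge0$ is active. Section 4 shows that their conclusion then fails.

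**Rademacher Complexity.** We track the following quantity in place of rank. For independent uniform signs $\sigma_l$, let
$$\Gamma(v)=\sup_{N\ge1}\ \max_{j_1,\dots,j_N\in[m]}\ \frac1{\sqrt N}\,\mathbb E_\sigma\max_{i\in[n]}\sum_{l=1}^N\sigma_lv_{ij_l}.$$
This is a seminorm with four standard properties.

- (R1) If $v$ has $q$ distinct rows, then $\Gamma(v)\le\|v\|_\infty\sqrt{2\log q}$.
- (R2) If $\varphi:\mathbb R\to\mathbb R$ is Lipschitz, then $\Gamma(\varphi(v))\le\mathrm{Lip}(\varphi)\,\Gamma(v)$.
- (R3) If $P,Q$ are row-stochastic, then $\Gamma(PvQ^\top)\le\Gamma(v)$.
- (R4) $\Gamma(f\oplus g)\le\|f\|_\infty$.

The first two are Massart's lemma and the Ledoux–Talagrand contraction principle [16, Lemmas 26.8 and 26.9]. For (R3), averaging rows cannot increase the maximum. Averaging columns is handled by drawing $j_l'$ from row $j_l$ of $Q$ and applying Jensen's inequality. For (R4), use $\mathbb E_\sigma|\sum_l\sigma_l|\le\sqrt N$.

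The following lemma converts $\Gamma$ into a number of blocks. It combines a bound of Alon et al. [1] with an observation used in [17]. Its proof is in Appendix A.

**Lemma 1.** *Let $v\in[0,1]^{n\times m}$, $G\ge\max(1,\Gamma(v))$, and $\gamma,p\in(0,1/2]$. There is a set of $\exp\big(O\big((G/\gamma)^2\log^2\frac{G}{\gamma p}\big)\big)$ rows such that every row of $v$ is within $\gamma$ of one of them in all but a fraction $p$ of the columns.*

### 2.2 LapOT on the Product Graph

Call $u\ge0$ a *density* if $u^X=u^Y=1$. Densities correspond to couplings through $u=nm\pi$. Put
$$A=\frac{2\lambda_x}{nm}L_X,\qquad B=\frac{2\lambda_y}{nm}L_Y,\qquad \mathcal Lv=Av+vB,\qquad \mathcal E(v)=\mathbb E[v\,\mathcal Lv].$$
Up to an additive constant, $F$ equals
$$J_\lambda(u)=\mathbb E[Cu]+\tfrac12\mathcal E(u)+\lambda\,\mathbb E[u\log u].$$
All three terms are nonnegative on densities, and $J_\lambda(1)\le1$.

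The operator $\mathcal L$ is the Laplacian of the Cartesian product graph, whose edge weights we denote by $K(\omega,\omega')$. Hence $\mathbb E\mathcal Lv=0$, and $\mathcal Lv\ge0$ at a maximum of $v$. Also, $\sqrt{\mathcal E}$ is a seminorm that does not increase under entrywise $1$-Lipschitz maps.

The heat semigroup $S_tv=e^{-t\mathcal L}v=e^{-tA}ve^{-tB}$ multiplies $v$ by doubly stochastic matrices. It does not increase $\mathrm{rk}_+$, $\mathcal E$, or any $\|\cdot\|_p$, and
$$\|v-S_tv\|_p\le t\|\mathcal Lv\|_p,\qquad \|v-S_tv\|_2^2\le t\,\mathcal E(v),\qquad \|\mathcal LS_tv\|_2\le\|v\|_2/t.\tag{1}$$
Both $\mathcal L$ and $S_t$ commute with $v\mapsto v^X$ and $v\mapsto v^Y$.

The next lemma is the source of the independence from the graphs. Fix $\alpha>2\max_{i,j}\{A_{ii},B_{jj}\}$.

**Lemma 2.** *Suppose that $v=\varphi(\alpha v-\mathcal Lv+h)$, where $\mathrm{Lip}(\varphi)\le1/(\alpha+\eta)$ and $\eta>0$. Then $\Gamma(v)\le\Gamma(h)/\eta$.*

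*Proof.* We have $\alpha v-\mathcal Lv=\frac\alpha2[(I-2A/\alpha)v+v(I-2B/\alpha)]$, where both matrices in parentheses are doubly stochastic. By (R2) and (R3), $(\alpha+\eta)\Gamma(v)\le\alpha\Gamma(v)+\Gamma(h)$. Finally, $\Gamma(v)$ is finite by (R1). ∎

This is the layer-by-layer contraction argument for neural networks [3], applied to a fixed point.

We also need to repair marginals without adding energy. The next lemma is modeled on the rounding of [2], with thresholding in place of scaling. It is proved in Appendix A.

**Lemma 3.** *Let $w\ge0$ and $\Delta=\|w^X-1\|_1+\|w^Y-1\|_1$. There is a density $\hat w\le w+2$ with $\mathcal E(\hat w)\le\mathcal E(w)$ and $\|\hat w-w\|_1\le7\Delta$. If $w^X,w^Y\le1$, then also $\mathrm{rk}_+(\hat w)\le\mathrm{rk}_+(w)+2$.*

## 3 Theory

Our main result bounds the rank and the number of blocks without reference to $n$, $m$, $L_X$, $L_Y$, $\lambda_x$, or $\lambda_y$.

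**Theorem 1.** *There is an absolute constant $c$ such that the following hold for all $\varepsilon\in(0,1/2]$. For $\lambda>0$, put*
$$R=\exp\left(\Big(\frac{1+\Gamma(C)}{\lambda\varepsilon}\Big)^{c}\right).$$

*(i) If $\lambda>0$, there is a partition of $[n]$ into at most $R$ blocks whose averaging operator $P$ satisfies $\sum_{i,j}|\pi^\star-P\pi^\star|_{ij}\le\varepsilon$, where $\pi^\star$ is the optimal coupling.*

*(ii) If $\lambda>0$, there is an $\varepsilon$-optimal coupling of nonnegative rank at most $R$.*

*(iii) Suppose that $C$ is entrywise within $\varepsilon/4$ of a matrix with at most $q$ distinct rows and at most $q$ distinct columns. Then, for every $\lambda\in[0,1]$, there is an $\varepsilon$-optimal coupling of nonnegative rank at most $\exp\big((\log(2q)/\varepsilon)^c\big)$.*

The optimal density can be exponentially large in $1/\lambda$. A single application of Lemma 2 would therefore give a doubly exponential bound. To avoid this, we split the density into pieces of dyadic heights.

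In this section, $\delta\in(0,1/2]$ is a parameter, and $x\lesssim y$ means $x\le(\lambda\delta)^{-c'}y$ for an absolute constant $c'$.

**Proposition 1.** *Let $\lambda>0$, and let $u$ minimize $J_\lambda$ among densities with $u\ge\delta$. Then $J_\lambda(u)\le\min J_\lambda+\delta$ and $\mathcal E(u)\le2$. Moreover, $u=d_0+\dots+d_T$ with $T\lesssim1$, where the following hold for every $k$.*

*(a) $0\le d_k\le2^{k+1}$.*

*(b) $|\mathcal Ld_k|\lesssim1$ and $\mathcal Ld_k\lesssim2^{-k}u$.*

*(c) For every $\beta\in(0,1/2]$, there is a matrix $0\le\tilde d_k\le2^{k+1}$ with at most $\exp\big(\big(\frac{1+\Gamma(C)}{\lambda\delta\beta}\big)^{O(1)}\big)$ distinct rows such that*
$$\|d_k-\tilde d_k\|_1\lesssim\beta,\qquad \tilde d_k^X\le d_k^X+\beta,\qquad \tilde d_k^Y\le d_k^Y+\beta.$$

*Proof.* Let $u^\star=nm\pi^\star$. Comparing $u$ with $(1-\delta)u^\star+\delta$ and with $1$ gives the first two claims.

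*Step 1: the dual potentials are bounded.* The optimality conditions provide $h=f\oplus g-C$ such that
$$\mathcal Lu+\lambda\log u\ge h,\quad\text{with equality where }u>\delta.\tag{2}$$
Normalize the means of the potentials so that $\bar f=\bar g$. We have $(\mathcal Lu)^X=0$, and $(\log u)^X\le0$ by Jensen's inequality. Averaging (2) over a row therefore gives $f_i+\bar g\le1$. Likewise, $\bar f+g_j\le1$. Multiplying (2) by $u-\delta$ and averaging gives
$$(1-\delta)(\bar f+\bar g)=\mathbb E[(u-\delta)C]+\mathcal E(u)+\lambda\mathbb E[u\log u]-\lambda\delta\,\mathbb E\log u\ge0.$$
Hence $f,g\le1$.

For a lower bound, note that $\mathcal Lu\le0$ wherever $u=\delta$, while each row of $\mathcal Lu$ sums to zero. Every row $i$ thus has an entry with $u_{ij}>\delta$ and $(\mathcal Lu)_{ij}\ge0$. At that entry, (2) gives $f_i+g_j\ge\log\delta$. The same holds for columns, so $f,g\ge\log\delta-1$. Using (R4), we conclude that
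$$2\log\delta-3\le h\le2,\qquad \Gamma(h)\le G:=\Gamma(C)+1+\log(1/\delta).$$

*Step 2: damped solutions.* For $\eta\in[0,1]$, define
$$\psi_\eta(x)=(\alpha+\eta)x+\lambda\log x,\qquad \varphi_\eta=\max(\delta,\psi_\eta^{-1}),\qquad \Phi_\eta(v)=\varphi_\eta(\alpha v-\mathcal Lv+h).$$
A matrix $v$ is a fixed point of $\Phi_\eta$ exactly when $v\ge\delta$ and
$$\mathcal Lv+\eta v+\lambda\log v\ge h,\quad\text{with equality where }v>\delta.\tag{3}$$
In particular, $u_0:=u$ is a fixed point of $\Phi_0$. For $\eta>0$, the map $\Phi_\eta$ is an order-preserving contraction in $\|\cdot\|_\infty$, so it has a unique fixed point $u_\eta$. If $\eta'<\eta$, then $\Phi_\eta(u_{\eta'})\le u_{\eta'}$, and iterating gives $u_\eta\le u_{\eta'}$.

Evaluating (3) at a maximum of $u_\eta$ shows that $\eta u_\eta+\lambda\log u_\eta\le2$ everywhere. (This is immediate if the maximum equals $\delta$.) Consequently,
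$$u_\eta\le2/\eta,\qquad u\le e^{2/\lambda},\qquad h-2\le\mathcal Lu_\eta\le2-\log\delta,$$
where the last bound uses $\mathcal Lu_\eta\le0$ at entries equal to $\delta$.

Lemma 2 gives $\Gamma(u_\eta)\le G/\eta$. For $u$ itself, we may replace $\varphi_0$ by $\min(\varphi_0,e^{2/\lambda})$, whose Lipschitz constant is at most $1/(\alpha+\lambda e^{-2/\lambda})$. This gives $\Gamma(u)\le Ge^{2/\lambda}/\lambda$.

*Step 3: the pieces.* Let $T$ be the least integer with $2^T\ge e^{2/\lambda}/\lambda$. Put $v_{-1}=0$, $v_k=u_{2^{-k}}$ for $0\le k<T$, and $v_T=u$. Define $d_k=v_k-v_{k-1}$. Step 2 yields (a), the first part of (b), and $\Gamma(d_k)\le2^{k+1}G$.

For $k\ge1$, we claim that
$$\mathcal Ld_k+\lambda\log(v_k/v_{k-1})\le2^{1-k}u.\tag{4}$$
Where $d_k>0$, we have $v_k>\delta$, and (4) follows from the equality in (3) for $v_k$ and the inequality for $v_{k-1}$. Where $d_k=0$, we have $\mathcal Ld_k\le0$, and (4) holds again. This proves (b) for $k\ge1$. For $k=0$, (b) follows from $u\ge\delta$.

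Since $d_k/u\le d_k/v_k\le\log(v_k/v_{k-1})$, averaging (4) gives $\mathbb E[d_k/u]\le2^{1-k}/\lambda$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{d_k}\lesssim2^{-k/2}.\tag{5}$$
For $k=0$, (5) is trivial.

*Step 4: block approximation.* Let $M=2^{k+1}$. Apply Lemma 1 to $d_k/M$ with $\gamma=\beta^2$ and $p=(\beta/M)^2$. Let $d'$ be obtained by replacing each row of $d_k$ with its representative. Since $\log M\lesssim1$, the number of representatives is as stated in (c).

Call an entry *bad* if $|d_k-d'|>\gamma M$ there. Each row has at most a fraction $p$ of bad entries. Discard every column in which the fraction of bad entries exceeds $\sqrt p$. At most a fraction $\sqrt p$ of the columns are discarded. Put $\tilde d_k=0$ on these columns and $\tilde d_k=(d'-\gamma M)_+$ elsewhere.

We have $\tilde d_k\le d_k$ except at bad entries of retained columns. As $M\sqrt p=\beta$, the two marginal bounds follow. At the other entries of retained columns,
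$$0\le d_k-\tilde d_k\le\min(d_k,2\gamma M)\le\sqrt{2\gamma Md_k}.$$
By (5), $\|d_k-\tilde d_k\|_1\le M(p+\sqrt p)+\sqrt{2\gamma M}\,\mathbb E\sqrt{d_k}\lesssim\beta$. ∎

*Proof of Theorem 1(i).* Take $\delta=\lambda\varepsilon^2/32$. By Pinsker's inequality, $J_\lambda$ is $\lambda$-strongly convex on densities with respect to $\|\cdot\|_1$. Hence $\|u-u^\star\|_1\le\sqrt{2\delta/\lambda}=\varepsilon/4$.

Let $\beta$ be a sufficiently large fixed power of $\lambda\delta$. Then $\tilde u=\sum_k\tilde d_k$ satisfies $\|u-\tilde u\|_1\le\varepsilon/4$ and has at most $R$ distinct rows. Partition $[n]$ according to these rows. Since $P\tilde u=\tilde u$, we obtain $\|u^\star-Pu^\star\|_1\le2\|u^\star-\tilde u\|_1\le\varepsilon$. ∎

The matrix $\tilde u$ may have very large energy. For part (ii), we smooth each piece for a time proportional to its height. Smoothing for different times can overfill a few rows and columns, so we also introduce cutoffs.

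*Proof of Theorem 1(ii).* Take $\delta=\varepsilon/2$. For $\tau\in(0,1/2]$ to be chosen, set
$$\beta=\tau^{16},\qquad t_k=\tau^82^k,\qquad s_k=\tau^42^k.$$
Let $r_k=d_k^X$, so that $r_k\ge0$ and $\sum_kr_k=1$. From Proposition 1(b) and $\mathbb E\mathcal Ld_k=0$, we get
$$\mathcal Lr_k\lesssim2^{-k},\qquad \|\mathcal Ld_k\|_1,\ \|\mathcal Ld_k\|_2^2,\ \|\mathcal Lr_k\|_1,\ \mathcal E(r_k)\lesssim2^{-k}.\tag{6}$$

*Step 1: cutoffs.* Define two functions of the row index,
$$E_k=\sum_{l:\,t_l>s_k}(S_{t_l}-S_{s_k})r_l,\qquad \zeta_k=\min\big(1,(E_k)_+/\tau\big).$$
The indices in this sum satisfy $2^{-l}<\tau^42^{-k}$. By (1) and (6), $\|E_k\|_1\lesssim\tau^8$ and $\mathcal E(E_k)\lesssim\tau^42^{-k}$. Therefore
$$\|\zeta_k\|_1\lesssim\tau^7,\qquad \mathcal E(\zeta_k)\lesssim\tau^22^{-k}.\tag{7}$$
For the remaining indices $l\ge k$, the entrywise bound in (6) gives
$$(S_{t_l}-S_{s_k})r_l=\int_{t_l}^{s_k}S_t\mathcal Lr_l\,dt\lesssim\tau^4.$$
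Since $S_{s_k}\sum_{l\ge k}r_l\le1$, it follows that
$$\sum_{l\ge k}S_{t_l}r_l-1-E_k\lesssim\tau^4.\tag{8}$$

Define $\zeta_k'$ in the same way from the column means, and put
$$\chi_k=(1-\zeta_k)(1-\zeta_k'),\qquad w=\sum_{k=0}^T\chi_k\,S_{t_k}\tilde d_k.$$
Multiplication by $\chi_k$ only rescales rows and columns, so $\mathrm{rk}_+(w)\le\sum_k\mathrm{rk}_+(\tilde d_k)$.

Fix a row, and let $k$ be the least index with $\zeta_k<1$ on it. Such an index exists because $E_T=0$. On this row, the terms of $w$ with smaller index vanish and $E_k<\tau$. By (8) and Proposition 1(c), the row mean of $w$ is at most $1+\theta$, where $0\le\theta\lesssim\tau$ does not depend on the row. The same holds for columns.

*Step 2: energy.* For $\chi\in\{\chi_k,1-\chi_k\}$ and any $v$, the standard localization identity gives
$$\begin{aligned}\mathcal E(\chi v)&=\mathbb E[\chi^2v\,\mathcal Lv]+\frac1{2nm}\sum_{\omega,\omega'}K(\omega,\omega')v(\omega)v(\omega')\big(\chi(\omega)-\chi(\omega')\big)^2\\&\le\mathbb E[\chi^2v\,\mathcal Lv]+\|(v^2)^X\|_\infty\,\mathcal E(\zeta_k)+\|(v^2)^Y\|_\infty\,\mathcal E(\zeta_k').\end{aligned}\tag{9}$$
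The inequality uses $2v(\omega)v(\omega')\le v(\omega)^2+v(\omega')^2$ and the fact that each edge changes only one index.

Put $e_k=d_k-S_{t_k}\tilde d_k$. Then
$$u-w=\sum_k\big[(1-\chi_k)d_k+\chi_ke_k\big].$$
For $v\in\{d_k,e_k\}$, we have $|v|\le2^{k+1}$, and all row and column means of $|v|$ are at most $3$. By (7), the last two terms of (9) are $\lesssim\tau^2$. It remains to bound the first term in both cases.

For $(1-\chi_k)d_k$, we have $\|(1-\chi_k)d_k\|_1\le\|\zeta_k\|_1+\|\zeta_k'\|_1\lesssim\tau^7$. As $|\mathcal Ld_k|\lesssim1$, the first term is $\lesssim\tau^7$.

For $\chi_ke_k$, write $e_k=(d_k-S_{t_k}d_k)+S_{t_k}(d_k-\tilde d_k)$. Proposition 1(c) gives $\|d_k-\tilde d_k\|_2\lesssim\tau^82^{k/2}$. By (1) and (6),
$$\|e_k\|_1\lesssim\tau^8,\qquad \|e_k\|_2\lesssim\tau^82^{k/2},\qquad \|\mathcal Le_k\|_2\lesssim2^{-k/2}.$$
The first term is thus at most $\|e_k\|_2\|\mathcal Le_k\|_2\lesssim\tau^8$.

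Summing over $k$ with the triangle inequality, we obtain $\|u-w\|_1\lesssim\tau$ and $\sqrt{\mathcal E(u-w)}\lesssim\tau$.

*Step 3: rounding.* Apply Lemma 3 to $w/(1+\theta)$. Since $\mathcal E(u)\le2$, the resulting density $\hat u$ satisfies
$$\mathrm{rk}_+(\hat u)\le\mathrm{rk}_+(w)+2,\qquad \hat u\le2^{T+3},\qquad \|\hat u-u\|_1\lesssim\tau,\qquad \mathcal E(\hat u)-\mathcal E(u)\lesssim\tau.$$
A chord of $x\log x$ with one end in $[0,2^{T+3}]$ and the other in $[\delta,2^{T+3}]$ has slope between $\log\delta$ and $1+(T+3)\log2$. The entropy term therefore also changes by $\lesssim\tau$. Hence $J_\lambda(\hat u)-J_\lambda(u)\lesssim\tau$. Taking $\tau$ to be a sufficiently large fixed power of $\lambda\delta$ makes $\hat u$ $\varepsilon$-optimal, with $\mathrm{rk}_+(\hat u)\le R$. ∎

For part (iii), we show that a small amount of entropic regularization can always be added. This requires a version of the block approximation of [6] that controls the energy.

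*Proof of Theorem 1(iii).* At the price of $\varepsilon/2$, assume that $C\in[0,1]^{n\times m}$ itself has at most $q$ distinct rows and columns. Let $\gamma$ be a small constant multiple of $\varepsilon$, and set
$$N=\lceil\log(4q)/\gamma^2\rceil,\qquad Q=q^N\lceil1/\gamma\rceil,\qquad t=Q/\gamma^2,\qquad M=t/\gamma^2.$$
Let $u$ minimize $J_0$, and put $z=(u-M)_+$. Then $\mathcal E(z)\le\mathcal E(u)\le2$. The function $z-S_tz$ has mean zero. Its positive part is supported on $\{u>M\}$, which has measure at most $1/M$. By the Cauchy–Schwarz inequality and (1),
$$\|z-S_tz\|_1\le2\sqrt{2t/M}\le3\gamma.$$

Next we use Maurey's sampling argument. By Hoeffding's inequality and a union bound over the $q$ distinct columns, every convex combination of rows of $C$ is uniformly within $\gamma$ of an average of $N$ rows. Right multiplication by $e^{-tB}$ does not increase uniform distances. Thus $[n]$ has a partition into at most $Q$ blocks, on each of which the rows of $S_tC$ differ by at most $2\gamma$ and the row means of $z$ differ by at most $\gamma$. Let $P$ be its averaging operator, and define
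$$w=\min(u,M)+S_tPz=u+S_t(Pz-z)+(S_tz-z).$$

We have $\mathbb E[C\,S_t(Pz-z)]=\mathbb E[(PS_tC-S_tC)z]\le2\gamma$. Also, $(Pz-z)^Y=0$ and $|(Pz-z)^X|\le\gamma$. Hence $\mathbb E[Cw]\le\mathbb E[Cu]+5\gamma$, and $w$ has marginal error $\Delta\le7\gamma$.

On a block containing $n'$ rows, $Pz\le n/n'$, and this block contributes at most $n'/n$ to $\mathbb E[Pz]$. Therefore $\|Pz\|_2^2\le Q$. By (1), $\mathcal E(S_tPz)\le Q/t=\gamma^2$, so $\sqrt{\mathcal E(w)}\le\sqrt{\mathcal E(u)}+\gamma$.

Lemma 3 now yields a density $\hat w$ with $J_0(\hat w)\le\min J_0+O(\gamma)$. By Jensen's inequality,
$$\mathbb E[\hat w\log\hat w]\le\log\mathbb E[\hat w^2]\le D:=2\log(M+\sqrt Q+2)=O\big(\log^2(2q)/\gamma^2\big).$$
Put $\lambda'=\max(\lambda,\gamma/D)$. Then $J_\lambda\le J_{\lambda'}$ on densities. Moreover, $\min J_{\lambda'}\le\min J_\lambda+O(\gamma)$, as one sees by testing with $\hat w$ when $\lambda'\ne\lambda$. Apply part (ii) with $\lambda'$ and accuracy $\gamma$, and bound $\Gamma(C)$ by (R1). ∎

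## 4 An Exponential Lower Bound

Consider a *two-label cost*: every point carries a label $\pm1$, and $C_{ij}$ is $0$ if the labels of $i$ and $j$ agree and $1$ otherwise. If $\lambda_y=0$, averaging the columns that share a label increases no term of $J_\lambda$. Some optimal coupling then has nonnegative rank at most two, whatever $L_X$ is. The same holds if $\lambda_x=0$. With both Laplacians present, the exponential in Theorem 1 is necessary.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently small $\varepsilon>0$, there are a two-label cost, a graph with $L_X=L_Y$, and weights $\lambda_x=\lambda_y$ such that, for all $\lambda\in[0,\varepsilon]$, every $\varepsilon$-optimal coupling has ordinary rank at least $\exp(c_0\varepsilon^{-1/60})$.*

The construction uses the constraint $\pi\ge0$ twice. On a first layer of vertices, it turns a rank-one cost into $N$ independent features. On a second layer, it thresholds an inner product of these features.

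*Proof.* Let $N\ge6$ with $N\equiv2\pmod4$. We first work with weighted vertices and no marginal constraints, and then remove these simplifications.

*Step 1: two layers.* Let $V_0=[2N]\times\{-1,0,1\}$, $V_1=\{\pm1\}^N$, and $V=V_0\sqcup V_1$. Put $\gamma=1/(20N)$ and $c_\ell=1+\ell/(2N)$. On $V_0$, define
$$s(\ell,e)=c_\ell(1+e\gamma),\qquad t(\ell,e)=(1+e\gamma)/c_\ell.$$
For each $\ell\le N$, say that $\xi\in V_1$ *selects* $\ell$ if $\xi_\ell=1$ and selects $\ell+N$ otherwise. Let $p_\xi$ be the following law on $V_0$. Draw $\ell\in[2N]$ uniformly. If $\ell$ is selected, draw $e=\pm1$ uniformly, and otherwise set $e=0$. The means $\bar s\in[1,2]$ and $\bar t\in[1/2,1]$ of $s$ and $t$ under $p_\xi$ do not depend on $\xi$.

We claim that, for some $m_0\in(0,1]$,
$$\sum_{x,y\in V_0}p_\xi(x)p_{\xi'}(y)\min(s(x)t(y),1)=m_0+\kappa\,\xi\cdot\xi',\qquad \kappa=\frac{2\gamma-\gamma^2}{32N^2}.\tag{10}$$
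Condition on the first coordinates $\ell,\ell'$ of $x,y$. If $\ell\ne\ell'$, the larger of $c_\ell,c_{\ell'}$ is at least $1+1/(4N)$ times the smaller. The sign of $s(x)t(y)-1$ is then fixed, and the conditional mean does not depend on $\xi,\xi'$. If $\ell=\ell'$, the conditional mean is $1$, $1-\gamma/2$, or $1-\gamma/2-\gamma^2/4$, according as neither, one, or both of $\xi,\xi'$ select $\ell$. Adding the contributions of $\ell$ and $\ell+N$ gives (10).

On $V_1$, set $t=-2$ and $s=-s_1$, where
$$s_1=\frac{3-m_0+\bar s}{2-\bar t/2}\in[1,4].$$
Put $\rho=\kappa/(9N^2)\asymp N^{-5}$ and $\theta=\rho/48$. Give each vertex of $V_0$ the weight $\mu=1/(6N)$ and each vertex of $V_1$ the weight $\mu=\theta2^{-N}$. Define reversible rates between the layers by
$$k(\xi,x)=p_\xi(x),\qquad k(x,\xi)=\mu(\xi)p_\xi(x)/\mu(x).$$
The total rate out of $x\in V_0$ is at most $3\theta$. Let $\mathcal L_1$ be the sum of the corresponding Laplacians in the two variables, and let $w^1$ minimize
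$$\mathcal I(w)=\sum_{x,y\in V}\mu(x)\mu(y)\Big[s(x)t(y)\,w+\tfrac12w^2+\tfrac12w\,\mathcal L_1w\Big](x,y)$$
over $w\ge-1$. Writing $st$ for $s(x)t(y)$, its optimality condition is
$$w+\mathcal L_1w+st\ge0,\quad\text{with equality where }w>-1.\tag{11}$$

*Step 2: an explicit approximate solution.* If the rates out of $V_0$ are deleted, (11) can be solved layer by layer. For $x,y\in V_0$ and $\xi,\xi'\in V_1$, the solution is
$$\begin{aligned}w^0(x,y)&=-\min(s(x)t(y),1),\\ w^0(\xi,y)&=\tfrac12\Big(s_1t(y)+\sum_xp_\xi(x)w^0(x,y)\Big),\\ w^0(x,\xi')&=\tfrac12\Big(2s(x)+\sum_yp_{\xi'}(y)w^0(x,y)\Big),\\ w^0(\xi,\xi')&=\max\Big(-1,\ \tfrac13\big(-2s_1+\bar s+\tfrac12s_1\bar t-m_0-\kappa\,\xi\cdot\xi'\big)\Big)=-1+\tfrac\kappa3(-\xi\cdot\xi')_+.\end{aligned}$$
The two middle expressions are at least $-1/2$, so the constraint is inactive there. The last line uses (10) and the choice of $s_1$.

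Since $-1\le w^0\le3$, restoring the deleted rates changes $\mathcal L_1w^0$ by at most $24\theta$. At a positive maximum of $w^1-w^0$, we have $\mathcal L_1(w^1-w^0)\ge0$, and $w^1$ satisfies (11) with equality. Subtracting the two conditions gives $w^1-w^0\le24\theta$. Exchanging the roles gives
$$\|w^1-w^0\|_\infty\le24\theta=\rho/2.\tag{12}$$

*Step 3: singular values.* As an operator on $V_1$ with the uniform probability measure, the kernel $(-\xi\cdot\xi')_+$ has as eigenvalues the Fourier coefficients of $\phi(z)=(-\sum_\ell z_\ell)_+$. The slow decay of such spectra is familiar from Boolean analysis [11], and a related effect underlies lower bounds for random features [18]. We compute the coefficients that we need.

Put $D=N-2$. Averaging $z_1z_2\phi(z)$ over $z_1,z_2$ gives $\frac12\mathbf 1\{\sum_{\ell\ge3}z_\ell=0\}$. Let $U\subset\{3,\dots,N\}$ have size $D/2$. Extracting the coefficient of $x^{D/2}$ in $(1-x)^{D/2}(1+x)^{D/2}$ shows that
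$$|\hat\phi(\{1,2\}\cup U)|=2^{-D-1}\binom{D/2}{D/4}.$$
Thus $1+w^0$, restricted to $V_1\times V_1$, has $\binom D{D/2}$ equal singular values whose squares sum to at least $\kappa^2/(36N^3)$.

Let $r=\frac12\binom D{D/2}$. By the Eckart–Young theorem, every matrix of rank at most $r$ is at root-mean-square distance at least $\rho$ from $1+w^0$ on $V_1\times V_1$. This block has total weight $\theta^2$. By (12) and the strong convexity of $\mathcal I$,
$$\mathcal I(w)\ge\mathcal I(w^1)+\iota\quad\text{whenever } 1+w\ge0\text{ has rank at most }r,\tag{13}$$
where $\iota=\theta^2\rho^2/8\asymp N^{-20}$.

*Step 4: marginal constraints.* Add an isolated vertex $*$ with $s(*)=t(*)=0$. For small $\beta>0$, define a probability measure by $\nu=\beta\mu$ on $V$ and $\nu(*)=1-\beta(1+\theta)$. Define $\bar{\mathcal I}$ as $\mathcal I$, with $\nu$ in place of $\mu$. The row and column of $*$ contribute only nonnegative quadratic forms, so $\bar{\mathcal I}(w)\ge\beta^2\mathcal I(w|_{V\times V})$.

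Extend $w^1$ to a matrix $\bar w$ whose rows and columns all have $\nu$-mean zero. The new entries are $O(\beta)$, and the corner entry is $O(\beta^2)$. Hence $0\le1+\bar w\le5$ and $\bar{\mathcal I}(\bar w)\le\beta^2\mathcal I(w^1)+O(\beta^3)$. Take $\beta$ to be a sufficiently small fixed rational multiple of $\iota$. Then (13) gives
$$\bar{\mathcal I}(w)\ge\bar{\mathcal I}(\bar w)+\beta^2\iota/2\quad\text{whenever }1+w\ge0\text{ has rank at most }r.\tag{14}$$

*Step 5: uniform weights and two labels.* The weights $\nu$ and the values of $s,t$ are rational, and $|s|,|t|\le4$. For a suitable $n=m$, replace each vertex $x$ by a group of $n\nu(x)$ indices. Give this group row labels $\pm1$ with mean $s(x)/4$ and column labels $\pm1$ with mean $-t(x)/4$. The two-label cost then has mean $\frac12+\frac1{32}s(x)t(y)$ on the block $(x,y)$.

Let $A_1$ be the Laplacian with weight $k(x,x')/(n\nu(x'))$ between members of the groups $x$ and $x'$. These weights are symmetric by reversibility. Let $P$ average within groups, and let $P_0$ average over $[n]$. Put $\Delta=\beta^2\iota/64\asymp N^{-60}$ and
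$$A=B=\tfrac1{32}\Big(A_1+\tfrac12(I-P_0)\Big)+\tfrac1\Delta(I-P).$$
This is a graph Laplacian that commutes with $P$. A density $1+w$ that is constant on blocks satisfies $J_0(1+w)=\mathbb EC+\bar{\mathcal I}(w)/32$.

Let $u$ be any density of rank at most $r$. Then $\bar u=PuP$ is such a density too, and $\mathcal E(u)\ge\mathcal E(\bar u)+\|u-\bar u\|_2^2/\Delta$. Therefore
$$J_0(u)\ge J_0(\bar u)-\|u-\bar u\|_2+\frac{\|u-\bar u\|_2^2}{2\Delta}\ge J_0(\bar u)-\frac\Delta2\ge J_0(1+\bar w)+\frac\Delta2,$$
where the last step is (14). It follows that $J_\lambda(u)\ge\min J_\lambda+\Delta/2-\lambda\log5$.

Choose $N\asymp\varepsilon^{-1/60}$ so that $\Delta\ge6\varepsilon$. For $\lambda\le\varepsilon$, no density of rank at most $r$ is then $\varepsilon$-optimal. Since $r\ge2^{N-3}/N$, the theorem follows. ∎

**Remark 1.** All weights $(K_X)_{ii'}$ of this graph are positive for $i\ne i'$. For large $M$, the numbers $M-\log(K_X)_{ii'}$ are the squared edge lengths of a perturbed regular simplex. After rescaling $\lambda_x$ and $\lambda_y$, the graph is thus a Gaussian kernel graph of a Euclidean point cloud. Its nonzero eigenvalues have ratio $O(1/\varepsilon)$, so the linear theory [4] would give numerical rank $O(\log^2(1/\varepsilon))$ if the constraint $\pi\ge0$ were dropped at $\lambda=0$.

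## 5 Applications

### 5.1 Profile-Based Matching

A *profile cost* has the form $C_{ij}=W_1(\mu_i,\nu_j)$, where $\mu_i,\nu_j$ are probability measures on $[0,1]$. The distance-profile costs of [12] have this form for any two metric spaces of diameter at most one.

**Corollary 1.** *Let $r(\varepsilon)$ be the least integer such that every LapOT problem with uniform marginals, a profile cost, and $\lambda\in[0,1]$ has an $\varepsilon$-optimal coupling of nonnegative rank at most $r(\varepsilon)$. Then, as $\varepsilon\to0$,*
$$r(\varepsilon)=\exp\big(\varepsilon^{-\Theta(1)}\big).$$

*Proof.* Every probability measure on $[0,1]$ is within $2/N$ in $W_1$ of a uniform measure on $N$ points of $\{0,1/N,\dots,1\}$, with repetitions allowed. There are at most $4^N$ such measures. Taking $N=\lceil16/\varepsilon\rceil$, Theorem 1(iii) applies with $\log q=O(1/\varepsilon)$. Conversely, a two-label cost is a profile cost whose profiles are point masses at $0$ and $1$, so Theorem 2 applies. ∎

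At $\lambda=0$, these bounds apply directly to the low-rank extension in [12]. For $\lambda>0$, that extension puts the entropy on the factors, whereas we keep the original objective.

### 5.2 Refined Simultaneous Clustering

RSC presupposes that the rows and columns of $\pi^\star$ fall into a limited number of groups. This holds approximately even when neither graph has any cluster structure.

**Corollary 2.** *Let $\lambda\in(0,1]$ and $\varepsilon\in(0,1/2]$. Let $C$ be a profile cost, or let $C_{ij}=\|X_i-Y_j\|^2/4$ for points in a Euclidean unit ball of any dimension. There are partitions of $[n]$ and $[m]$ into $\exp((\lambda\varepsilon)^{-O(1)})$ blocks whose averaging operators $P,P'$ satisfy $\sum_{i,j}|\pi^\star-P\pi^\star P'|_{ij}\le\varepsilon$.*

*Proof.* A profile cost equals $\int_0^1|\mu_i([0,x])-\nu_j([0,x])|\,dx$. Hence $\Gamma(C)\le1$ by (R2), (R4), and the triangle inequality. In the Euclidean case, $\mathbb E_\sigma\|\sum_l\sigma_lY_{j_l}\|\le\sqrt N$ and (R4) give $\Gamma(C)\le\frac14+\frac12$. The same bounds hold for $C^\top$. Apply Theorem 1(i) on each side with accuracy $\varepsilon/2$. ∎

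For general matrices, regularity lemmas [5] give block approximations only in weaker norms such as the cut norm. The optimality conditions are what allow total variation here.

**Remark 2.** No such rank bound holds for arbitrary marginals. Let $a,b$ be the marginals of the $n\times n$ coupling $\pi^0_{ij}\propto(i+j-n)_+$, which has rank $n$. Take complete graphs with unit weights. On $\Pi_{a,b}$, the Laplacian terms equal $n(\lambda_x+\lambda_y)\langle\pi,\pi\rangle$ plus a constant. Their unique minimizer is $\pi^0$, because $\pi^0$ has the form $(f\oplus g)_+$. For fixed $C$, $\lambda$, and $\varepsilon$ and sufficiently large $\lambda_x$, every $\varepsilon$-optimal coupling is so close to $\pi^0$ that it has rank $n$. Our upper bounds do not cover the degree-based marginals used in the experiments of [12].

## A Proofs of the Covering and Rounding Lemmas

**Covering.** A class of functions *shatters* $d$ points with margin $\gamma$ if there are thresholds at these points such that every pattern of "at least $\gamma$ above" and "at least $\gamma$ below" is realized by the class. We use the following form of the covering bound of [1]. If a class of $[0,1]$-valued functions on $N$ points shatters at most $d$ points with margin $\gamma/8$, then it has a uniform $(\gamma/2)$-cover of size $\exp(O((d+1)\log^2(2N/\gamma)))$.

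*Proof of Lemma 1.* If the rows of $v$ shatter $d$ columns with margin $\gamma/8$, the definition of $\Gamma$ gives $d\gamma/8\le G\sqrt d$. Hence $d\le64G^2/\gamma^2$.

Take a maximal set of rows in which any two differ by more than $\gamma$ in more than a fraction $p$ of the columns. By maximality, this set has the required approximation property. Suppose that it has $k\ge2$ elements, and sample $N=\lceil2\log k/p\rceil$ columns independently and uniformly. Since $\binom k2e^{-pN}<1$, some sample separates every pair by more than $\gamma$. On this sample, any $(\gamma/2)$-cover has at least $k$ elements. Therefore
$$\log k=O\Big((G/\gamma)^2\log^2\frac{6(1+\log k)}{\gamma p}\Big).$$
Solving for $\log k$ gives the claim. ∎

**Rounding.** The Euclidean projection of a nonnegative vector $x$ onto the nonnegative vectors of mean at most one is $(x-\theta)_+$ for some scalar $\theta\ge0$. It removes exactly the excess mass.

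*Proof of Lemma 3.* Apply this projection to every row of $w$. Projections do not increase distances between rows, so the part of $\mathcal E$ coming from $A$ does not increase. Within a row, the same $1$-Lipschitz map acts on all entries, so the part coming from $B$ does not increase either.

Then do the same for the columns. The result $w'$ satisfies $0\le w'\le w$, $\mathcal E(w')\le\mathcal E(w)$, and $\|w-w'\|_1\le\Delta$. All its row and column means are at most one. Put
$$e=1-(w')^X,\qquad e'=1-(w')^Y,\qquad \bar e=1-\mathbb Ew'\le2\Delta,\qquad \hat w=\frac{w'+e+e'}{1+\bar e}.$$
Then $\hat w$ is a density, $\hat w\le w+2$, and $\|\hat w-w'\|_1\le3\bar e\le6\Delta$.

Up to an additive constant, $w'+e+e'$ is the orthogonal projection of $w'$ onto the matrices with zero row and column means. This projection commutes with $\mathcal L$, so $\mathcal E(\hat w)\le\mathcal E(w')$. Finally, if $w^X,w^Y\le1$, then $w'=w$, and $e,e'$ are nonnegative matrices of rank at most one. ∎
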